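\documentclass[reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{abstract}
This work determines how closely a large-scale stochastic network can follow a Markov decision process (MDP) whose noise is a Gaussian fitted by maximum likelihood. We consider incrementally dissipative networks with sampling time $h$, a Lipschitz drift that can be evaluated, and independent additive noises whose unknown laws are bounded and skewed. The network and the MDP receive the same input, and the grid is sufficiently fine. We first show that no stochastic bisimulation function certifies an error per subsystem below a positive constant. We then construct a data-driven \emph{causal interface}, which allows any policy of the MDP to be refined to the network. With $N$ samples per subsystem for the fit and $N$ more for calibration, its root-mean-square error per subsystem is of order $h^{1/3}+(hN)^{-1/2}$. We prove that no causal interface achieves a smaller order, even if it knows the true noise laws. Both bounds rest on a sharp causal form of strong approximation: the best Gaussian random walk generated online from $n$ steps of a bounded skewed random walk has root-mean-square error of order $n^{1/6}$. We apply the results to a room temperature network.
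\end{abstract}

\title[MDP Abstractions from Gaussian Maximum Likelihood]{MDP Abstractions from Gaussian Maximum Likelihood: A Sharp Cube-Root Law for Dissipative Networks with Bounded Skewed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

Finite MDPs make controller synthesis for stochastic systems a finite problem \cite{APLS08}. To transfer a controller back to the original system, one needs a bound on the distance between the two trajectories. Stochastic bisimulation functions (SBF) provide such bounds \cite{JP09}, and for networks they can be assembled from storage functions of the subsystems \cite{LSZ18}.

Lavaei \cite{Lav23} carries out this program from data, in two steps. An SBF is first certified between the network and an abstraction driven by the \emph{same} noise. The MDP used for synthesis is then computed from a noise law obtained by maximum likelihood estimation (MLE), with the Gaussian family as the worked case. The error of the second step is left there to future work. It has two sources: the parameters are estimated from finitely many samples, and the noise of an unknown system need not be Gaussian. If the dynamics are slow compared with the sampling rate, the central limit theorem suggests that the second source should matter little. We ask how much of this effect can be turned into closeness of trajectories under feedback.

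Our contribution is an answer that is sharp up to constants. We consider $M$ scalar subsystems with sampling time $h$, an incrementally dissipative Lipschitz drift that can be evaluated, and independent bounded additive noises with nonzero skewness. Both systems receive the same input, and the discretization parameter is at most a small multiple of $h^{4/3}$. With $N$ samples per subsystem for the fit, let
\begin{equation}\label{eq:r}
r:=h^{1/3}+(hN)^{-1/2}.
\end{equation}
We prove the following.
\begin{enumerate}
\item[(i)] No SBF certifies a root-mean-square error below order $\sqrt M$, however the two noises are coupled at each step (Proposition~\ref{prop:sbf}).
\item[(ii)] A decentralized causal interface with memory achieves order $r\sqrt M$ at all times and for all policies. It uses $N$ further samples per subsystem and does not know the noise laws (Theorem~\ref{thm:upper}).
\item[(iii)] No causal interface achieves a smaller order. Moreover, as $M\to\infty$, an error of order $r\sqrt M$ occurs within $\lceil1/h\rceil$ steps with probability tending to one (Theorem~\ref{thm:lower}).
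\end{enumerate}
The Gaussian fit therefore has an error floor of order $h^{1/3}$ per subsystem. Order $h^{-5/3}$ samples per subsystem are necessary and sufficient to reach it.

Several lines of work are related to ours; see \cite{Sam26} for a survey of data-driven abstraction. Simulation relations based on one-step couplings are developed in \cite{HSA17}. Unknown noise is handled in \cite{Bad23,Naz26,ZS26} through estimated transition probabilities, with guarantees on the probability of satisfying a specification. Lower bounds on the size of abstractions of deterministic systems are proved in \cite{DG25}. These works address different questions from the optimal trajectory error of a fitted MDP.

The closest mathematical results concern the approximation of $n$ steps of a random walk by a Gaussian one. The Skorokhod embedding gives an error of order $n^{1/4}$ up to logarithms \cite{Str67,Kie69}, and the construction of Koml\'os, Major and Tusn\'ady gives $O(\log n)$ \cite{KMT75}. Both look at future steps, which a feedback controller cannot do. Adapted distances that tolerate a short look-ahead are studied in \cite{BBPSZ25}. Removing the look-ahead by coupling blocks of length $L$ and delaying by one block costs about $\sqrt L+\sqrt{n/L}$, which leads back to $n^{1/4}$. Among couplings that are causal in the sense of \cite{BBLZ17}, we show that the optimal order for bounded skewed steps is $n^{1/6}$ (Theorem~\ref{thm:walk}). To our knowledge, both halves of this statement are new. Our construction stores a Skorokhod embedding in a buffer and reads it at a controlled speed. The trade-off between buffer size and speed variation is borrowed from the power--delay analysis of Berry and Gallager \cite{BG02}.

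\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation and Preliminaries}
The Euclidean norm is $\|\cdot\|$, and $\|Z\|_p:=(\EE\|Z\|^p)^{1/p}$ for a random vector $Z$. We write $\mathcal N(\mu,\sigma^2)$ for a possibly degenerate Gaussian law, $\KL$ for relative entropy, and $\mathcal W_2$ for the quadratic Wasserstein distance. The letters $c,C$ denote positive constants that may change from line to line. Outside Section~\ref{sec:walk}, they depend only on the parameters $\lambda,\ell,\bar\varsigma,\sigma_0,\kappa_0$ introduced below. In particular, they never depend on $M$, $N$, $h$ or the time horizon.

\subsection{Sampled Stochastic Networks}
We consider $M$ scalar subsystems with drifts $F_i(x_i,\nu_i,d_i)$, interconnected through $d=\mathcal Mx$. The resulting network is
\begin{equation}\label{eq:net}
\Lambda:\ x(k+1)=x(k)+hF(x(k),\nu(k))+\sqrt h\,\varsigma(k),
\end{equation}
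where $x(k)\in\R^M$ and $\nu(k)$ belongs to a finite input set $U$.

\begin{assumption}\label{ass}
There are $\lambda,\ell,\bar\varsigma,\sigma_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every $\nu\in U$, the map $F(\cdot,\nu)$ is $\ell$-Lipschitz and
\begin{equation}\label{eq:diss}
(x-x')^\top\big(F(x,\nu)-F(x',\nu)\big)\le-\lambda\|x-x'\|^2,\quad\forall x,x'\in\R^M.
\end{equation}
The sampling time satisfies $0<h\le\min\{1,\lambda/\ell^2\}$.
\item[(b)] The variables $\varsigma_i(k)$ are independent over $i$ and $k$. The law $P_i$ of $\varsigma_i(k)$ is supported in $[-\bar\varsigma,\bar\varsigma]$, with mean $\mu_i$ and variance $\sigma_i^2\ge\sigma_0^2$.
\end{enumerate}
\end{assumption}

Condition \eqref{eq:diss} can be verified compositionally. It follows by summation if each subsystem satisfies it up to a quadratic supply rate and these rates fulfill the dissipativity-type matrix inequality of \cite{Lav23}. We denote the third central moment of $P_i$ by $\kappa_i$.

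To isolate the MLE step, we assume that $F$ can be evaluated, so that $\varsigma(k)$ can be read off an observed transition. This is consistent with the data model of \cite{Lav23}, in which the system is restarted from different states under a repeated noise sample. For \eqref{eq:net}, such experiments reveal $F$ up to an additive constant, which can be moved into the noise.

\subsection{MDPs via Maximum Likelihood Estimation}
For each subsystem, the training set $\mathcal D_i$ consists of $N$ samples from $P_i$. All samples are independent, and $\mathcal D:=(\mathcal D_1,\dots,\mathcal D_M)$. The Gaussian MLE $(\hat\mu_i,\hat\sigma_i^2)$ is the mean and variance of the empirical law of $\mathcal D_i$. Let $\mathcal P$ be a measurable quantization map from $\R^M$ onto a grid, which moves each coordinate by at most $\rho$. The fitted MDP is
\begin{equation}\label{eq:mdp}
\hat\Lambda:\ \hat x(k+1)=\mathcal P\big(\hat x(k)+hF(\hat x(k),\nu(k))+\sqrt h\,\hat\varsigma(k)\big),
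\end{equation}
with noise law $\hat P:=\bigotimes_i\mathcal N(\hat\mu_i,\hat\sigma_i^2)$. A \emph{policy} selects $\nu(k)$ as a measurable function of $\mathcal D$ and $\hat x(0),\dots,\hat x(k)$. As in \cite{Lav23}, the same input is applied to both systems. We take $x(0)=\hat x(0)$ on the grid. The error $e:=x-\hat x$ then obeys $e(0)=0$ and
\begin{equation}\label{eq:err}
e(k+1)=e(k)+h\big(F(x(k),\nu(k))-F(\hat x(k),\nu(k))\big)+\sqrt h\big(\varsigma(k)-\hat\varsigma(k)\big)+\eta(k),
\end{equation}
where $\|\eta(k)\|\le\rho\sqrt M$.

\begin{remark}
We state all results on the unbounded grid, since Gaussian noise leaves every bounded set. A finite MDP is obtained by merging the grid points outside a bounded region into one absorbing state. Our upper bounds then apply until absorption. The probabilistic lower bound \eqref{eq:lowP} applies if absorption is counted as a loss of closeness.
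\end{remark}

\section{Stochastic Bisimulation Functions and Causal Interfaces}

The two systems now have different noise laws, so a comparison of their trajectories requires a coupling. We first specify which couplings can be used under feedback.

\begin{definition}\label{def:int}
A \emph{causal interface} is a sequence $\hat\varsigma(0),\hat\varsigma(1),\dots$, defined jointly with $\mathcal D$ and $\varsigma$, such that
\begin{enumerate}
\item[(a)] $\varsigma(k)$ is independent of $\big(\mathcal D,(\varsigma(j),\hat\varsigma(j))_{j<k}\big)$ for every $k$;
\item[(b)] given $\mathcal D$, the vectors $\hat\varsigma(k)$ are i.i.d.\ with law $\hat P$.
\end{enumerate}
\end{definition}

Condition (a) holds for every randomized algorithm that produces $\hat\varsigma(k)$ before seeing $\varsigma(k+1)$. Condition (b) ensures that $\hat x$ has exactly the law of the MDP under the chosen policy. It entails no further restriction: given a causally generated trajectory with that law, one can draw $\hat\varsigma(k)$ from $\hat P$ conditioned on the observed abstract transition.

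A causal interface refines policies as follows. Suppose that $\hat x$ satisfies a specification with probability $p$, and that the trajectories stay $\varepsilon$-close with probability $1-\delta$. Then $x$ satisfies the $\varepsilon$-relaxed specification with probability at least $p-\delta$.

To extend the notion of SBF to the fitted MDP, we fix $\mathcal D$ and allow an arbitrary coupling of $\bigotimes_iP_i$ and $\hat P$ that depends measurably on $(x,\hat x,\nu)$. An SBF is then a function $\mathcal V$ such that, for all $x,\hat x,\nu$ and the coupled successors $x^+,\hat x^+$,
\[
\gamma\|x-\hat x\|^2\le\mathcal V(x,\hat x),\qquad
\EE\big[\mathcal V(x^+,\hat x^+)\,\big|\,x,\hat x,\nu\big]\le\alpha\mathcal V(x,\hat x)+\varpi,
\]
with $\gamma>0$, $0<\alpha<1$ and $\varpi\ge0$. It certifies the steady-state mean-square error $\varpi/(\gamma(1-\alpha))$.

\begin{proposition}\label{prop:sbf}
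Let Assumption~\ref{ass} hold, and let $w:=\min_i\inf_{\mu,\sigma}\mathcal W_2(P_i,\mathcal N(\mu,\sigma^2))$. Then $w\ge c$. For every $\mathcal D$, every SBF between $\Lambda$ and $\hat\Lambda$ satisfies
\[
\sqrt{\frac{\varpi}{\gamma(1-\alpha)}}\ \ge\ \sqrt M\,\frac{w-2\rho/h}{2+2\ell}.
\]
\end{proposition}

\begin{proof}
The laws allowed by Assumption~\ref{ass}(b) form a $\mathcal W_2$-compact set disjoint from the closed set of Gaussian laws. Hence $w\ge c$.

Run both systems under a constant input and the coupling of the SBF. Given the joint past, $\varsigma_i(k)-\hat\varsigma_i(k)$ has the constant mean $\mu_i-\hat\mu_i$ and variance at least $w^2$. Let $n:=\lceil1/h\rceil$, so that $1\le nh\le2$. Orthogonality of martingale differences and \eqref{eq:err} give
\begin{align*}
w\sqrt M&\le\Big\|\sqrt h\sum_{j=k}^{k+n-1}\big(\varsigma(j)-\hat\varsigma(j)\big)\Big\|_2\\
&\le\|e(k+n)\|_2+\|e(k)\|_2+h\ell\sum_{j=k}^{k+n-1}\|e(j)\|_2+n\rho\sqrt M.
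\end{align*}
Now let $k\to\infty$ and use $\limsup_k\|e(k)\|_2^2\le\varpi/(\gamma(1-\alpha))$.
\end{proof}

Under the coupling of an SBF, $\hat\varsigma(k)$ is Gaussian given the past of \emph{both} systems, so it cannot compensate for an earlier error on average. Definition~\ref{def:int} only requires it to be Gaussian given the \emph{abstract} past. The next section determines how much this freedom is worth.

\section{Causal Approximation of Random Walks}\label{sec:walk}

In this section, $X_0,X_1,\dots$ are i.i.d.\ with a known law satisfying $\EE X_0=0$, $\EE X_0^2=1$ and $|X_0|\le b$. A \emph{causal Gaussian coupling} is an i.i.d.\ $\mathcal N(0,1)$ sequence $Y_0,Y_1,\dots$ such that each $X_k$ is independent of $(X_j,Y_j)_{j<k}$. We set $D_k:=\sum_{j<k}(X_j-Y_j)$ and begin with the construction.

\begin{lemma}\label{lem:buffer}
There are $H_0,C$, depending only on $b$, with the following property. For every $H\ge H_0$, a randomized online algorithm computes $Y_k$ from $X_0,\dots,X_k$ so that $(Y_k)$ is a causal Gaussian coupling and
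\begin{equation}\label{eq:dec}
X_k-Y_k=S_{k+1}-S_k+\xi_k,\qquad S_0=0.
\end{equation}
Here the $\xi_k$ are orthogonal in $L^2$ and, for all $k\ge0$ and $n\ge1$,
\begin{equation}\label{eq:buf}
\EE S_k^2\le CH,\qquad\sum_{j=k}^{k+n-1}\EE\xi_j^2\le C\Big(H+\frac n{H^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Embedding.} Let $B$ be a Brownian motion with its usual filtration $(\mathcal F_t)$. By the Skorokhod embedding theorem, for instance in Dubins' form (see \cite{Obl04}), there is a stopping time $\tau$ such that $B(\tau)$ has the law of $X_0$, $\EE\tau=1$, and $|B|\le b$ on $[0,\tau]$. Blumenthal's zero-one law gives $\tau>0$ almost surely. On $\{\tau>t\}$,
\begin{equation}\label{eq:res}
\EE[\tau-t\mid\mathcal F_t]=\EE[B(\tau)^2-B(t)^2\mid\mathcal F_t]\le b^2,
\end{equation}
and the same holds at stopping times. Integration over $t$ gives $\EE\tau^2\le2b^2$. The Paley--Zygmund inequality then yields $\PP\{\tau\ge1/2\}\ge1/(8b^2)$.

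Repeating the embedding produces stopping times $0=T_{-1}<T_0<T_1<\cdots$ with $X_k=B(T_k)-B(T_{k-1})$. The successive pieces of $B$ are i.i.d. The algorithm realizes them online: on receiving $X_k$, it draws the next piece from its conditional law given the increment $X_k$. At step $k$, it thus knows $B$ on $[0,T_k]$.

\emph{Step 2: Reading the path.} Let $G_k$ be i.i.d.\ $\mathcal N(0,1)$ and independent of $B$. Start from $t_0:=0$. Given an $\mathcal F_{t_k}$-measurable speed $\Delta_k\in[1/2,3/2]$, to be chosen in Step 4, define
\[
t_{k+1}:=\min\{t_k+\Delta_k,T_k\},\qquad\pi_k:=t_k+\Delta_k-t_{k+1},
\]
\[
Y_k:=\frac{B(t_{k+1})-B(t_k)+\sqrt{\pi_k}\,G_k}{\sqrt{\Delta_k}}.
\]
Thus $\pi_k$ is the time that has to be filled with fresh noise when the stored path runs out. The $t_k$ are stopping times with $t_k\le T_{k-1}$. Since $Y_k$ uses $B$ only on $[0,T_k]$, the algorithm is causal.

Let $\mathcal H_k:=\mathcal F_{t_k}\vee\sigma(G_j:j<k)$. Integrating out $G_k$ and applying optional stopping to $\exp(\mathrm isB(t)+s^2t/2)$, we get
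\[
\EE\big[e^{\mathrm is\sqrt{\Delta_k}Y_k}\,\big|\,\mathcal H_k\big]=e^{-s^2\Delta_k/2},\qquad s\in\R.
\]
As $Y_k$ is $\mathcal H_{k+1}$-measurable, the $Y_k$ are i.i.d.\ $\mathcal N(0,1)$. Identity \eqref{eq:dec} holds with
\[
S_k:=B(T_{k-1})-B(t_k),\qquad\xi_k:=(\sqrt{\Delta_k}-1)Y_k-\sqrt{\pi_k}\,G_k.
\]
The $\xi_k$ are martingale differences for $(\mathcal H_k)$, and
\begin{equation}\label{eq:costs}
\EE S_k^2=\EE[T_{k-1}-t_k],\qquad\EE\xi_k^2\le2\EE(\Delta_k-1)^2+2\EE\pi_k.
\end{equation}

\emph{Step 3: The expected backlog.} Write $\EE_k:=\EE[\,\cdot\mid\mathcal F_{t_k}]$, $q_k:=\EE_k[T_k]-t_k$ and $\zeta_k:=q_{k+1}-q_k$. By the tower property,
\begin{equation}\label{eq:drift}
\EE_k\zeta_k=1-\Delta_k+\EE_k\pi_k.
\end{equation}
Let $J_k\le k$ be the least $j$ with $T_j>t_k$. By \eqref{eq:res},
\[
k-J_k\le q_k\le k-J_k+b^2.
\]
Let $n_k$ count the indices $j$ with $t_k<T_j\le t_k+3/2$. The pieces after $T_{J_k}$ are independent of $\mathcal F_{t_k}$, and each has length at least $1/2$ with probability at least $1/(8b^2)$. Hence $n_k-1$ is at most the waiting time for three such pieces, and $\EE_kn_k^3$ is bounded in terms of $b$.

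Since $0\le J_{k+1}-J_k\le n_k$, we have $-n_k-b^2\le\zeta_k\le1+b^2$. Moreover, $\pi_k>0$ implies $n_k\ge k-J_k+1$, and hence $n_k+b^2\ge1+q_k$. Using Markov's inequality and $\pi_k\le3/2$, we find $C_1\ge1$ such that
\begin{equation}\label{eq:mom}
\EE_k\big[\zeta_k^2+|\zeta_k|^3\big]\le C_1,\qquad\EE_k\pi_k\le\frac{C_1}{(1+q_k)^2}.
\end{equation}
The constant $C_1$ depends on $b$ but not on the choice of speeds.

\emph{Step 4: Speed control.} Set $g:=4C_1$, $H_0:=\max\{4g,1+b^2\}$, and
\[
p_k:=q_k+2g,\qquad u_k:=\frac1H-\frac1{p_k},\qquad\Delta_k:=1+gu_k\in[1/2,3/2].
\]
Since $p_k\le2g(1+q_k)$, relations \eqref{eq:drift} and \eqref{eq:mom} give
\begin{equation}\label{eq:drift2}
\EE_k\zeta_k=-gu_k+\EE_k\pi_k,\qquad\EE_k\pi_k\le4g^2C_1/p_k^2.
\end{equation}

We first bound the backlog using $\Phi_k:=\cosh(p_k/H)$. As $\zeta_k\le H$, the second derivative of $\cosh(\cdot/H)$ between $p_k$ and $p_{k+1}$ is at most $3\Phi_k/H^2$. With $y:=p_k/H$, Taylor's formula gives
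\[
H^2\,\EE_k[\Phi_{k+1}-\Phi_k]\le-g\sinh y+\big(g+p_k\EE_k\pi_k\big)\frac{\sinh y}y+2C_1\cosh y\le-\Phi_k+C.
\]
The last step uses $g=4C_1$, $p_k\EE_k\pi_k\le2gC_1$ and $\sinh y\ge\cosh y-1$. Since $p_0=1+2g\le H$, we obtain $\sup_k\EE\Phi_k\le C$. Therefore $\EE p_k\le CH$. By \eqref{eq:costs}, $\EE S_k^2\le\EE q_k$, which proves the first bound in \eqref{eq:buf}.

For the second bound, let $\Psi_k:=p_k/H-1-\log(p_k/H)\ge0$. We have $\EE\Psi_k\le C+\log H$. From $\log(p_{k+1}/p_k)\ge\zeta_k/p_{k+1}$ and $p_k/p_{k+1}\le1+|\zeta_k|$,
\[
\Psi_{k+1}-\Psi_k\le u_k\zeta_k+\frac{\zeta_k^2}{p_kp_{k+1}}\le u_k\zeta_k+\frac{\zeta_k^2+|\zeta_k|^3}{p_k^2}.
\]
The product $u_k\EE_k\pi_k$ is nonpositive if $p_k\le H$, and is at most $C/H^3$ otherwise. Also $p_k^{-2}\le2u_k^2+2H^{-2}$. Consequently,
\[
\EE_k[\Psi_{k+1}-\Psi_k]\le-2C_1u_k^2+CH^{-2}.
\]
Summing over any $n$ consecutive steps gives $\sum_j\EE u_j^2\le C(\log H+n/H^2)$. Finally, \eqref{eq:costs} and \eqref{eq:drift2} give $\EE\xi_j^2\le C(\EE u_j^2+H^{-2})$, and the second bound follows.
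\end{proof}

The next lemma shows that this trade-off cannot be improved. Its proof follows the first three moments of $D_k$. Skewness forces the conditional second moment to fluctuate. Keeping it small requires a drift, and this drift accumulates as error in the conditional mean.

\begin{lemma}\label{lem:lower}
Let $|\EE X_0^3|\ge\kappa>0$. There is $c=c(b,\kappa)>0$ such that, for all $n\ge1$, every causal Gaussian coupling of the first $n$ steps satisfies
\[
R^2:=\EE D_n^2+\frac1n\sum_{k=1}^n\EE D_k^2\ \ge\ c\,n^{1/3}.
\]
\end{lemma}

\begin{proof}
Since $X_0$ is not Gaussian, $R>0$. Write $R=tn^{1/6}$. All sums below run over $0\le k<n$. Let $\mathcal Y_k:=\sigma(Y_j:j<k)$ and
\[
m_k:=\EE[D_k\mid\mathcal Y_k],\qquad v_k:=\EE[D_k^2\mid\mathcal Y_k],\qquad\bar v_k:=\EE[v_{k+1}\mid\mathcal Y_k].
\]
We take the first three powers of the identity
\begin{equation}\label{eq:id}
D_{k+1}+Y_k=D_k+X_k,
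\end{equation}
in which $X_k$ is independent of $(D_k,\mathcal Y_k)$ and $Y_k$ is independent of $\mathcal Y_k$.

The first power shows that $(m_k)$ is a centered martingale. Its increments $\chi_k:=m_{k+1}-m_k$ satisfy $\sum\EE\chi_k^2=\EE m_n^2\le R^2$. The second power gives $\bar v_k=v_k-2\EE[Y_k\chi_k\mid\mathcal Y_k]$, so that
\begin{equation}\label{eq:vdrift}
\sum\EE(v_k-\bar v_k)^2\le4R^2.
\end{equation}
Taking expectations of the third power and summing, we get
\begin{equation}\label{eq:cube}
n\,\EE X_0^3=\EE D_n^3+3\sum\EE[Y_kv_{k+1}]+3\sum\EE[(Y_k^2-1)\chi_k].
\end{equation}
We bound the three terms on the right.

By the Cauchy--Schwarz inequality, the last term is at most $3\sqrt{2n}\,R\le5tn$ in absolute value. Each of the two random walks has sixth moment at most $Cn^3$, with $C=C(b)$. H\"older's inequality therefore bounds the first term:
\begin{equation}\label{eq:third}
\EE|D_n|^3\le(\EE D_n^2)^{3/4}(\EE D_n^6)^{1/4}\le Ct^{3/2}n.
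\end{equation}

For the middle term, recall that if $Y\sim\mathcal N(0,1)$ and $Z>0$, the Gibbs variational inequality gives $s\EE[YZ]\le\EE[Z\log(Z/\EE Z)]+\frac{s^2}2\EE Z$ for all $s\in\R$. Hence
\[
(\EE[YZ])^2\le2\,\EE Z\cdot\EE[Z\log(Z/\EE Z)].
\]
We apply this conditionally on $\mathcal Y_k$, with $Z=R^2+v_{k+1}$. Define
\[
\varphi(v):=\int_0^v\log(1+s/R^2)\,ds,\qquad\mathcal E:=\sum\EE\big[\varphi(v_{k+1})-\varphi(\bar v_k)\big].
\]
The function $\varphi$ differs from $(R^2+v)\log(R^2+v)$ by an affine function, and $\sum\EE[R^2+\bar v_k]\le2nR^2$. The Cauchy--Schwarz inequality thus yields
\begin{equation}\label{eq:mid}
\sum\big|\EE[Y_kv_{k+1}]\big|\le2R\sqrt{n\mathcal E}.
\end{equation}
Since $\varphi$ is convex and $0\le\varphi'(v)\le\sqrt v/R$, we obtain from \eqref{eq:vdrift} that
\begin{align*}
\mathcal E&=\EE\varphi(v_n)+\sum\EE\big[\varphi(v_k)-\varphi(\bar v_k)\big]\\
&\le\EE\varphi(v_n)+\frac1R\sum\EE\big[\sqrt{v_k}\,|v_k-\bar v_k|\big]\le\EE\varphi(v_n)+2R\sqrt n.
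\end{align*}
Furthermore,
\[
\varphi(v)\le v\log(1+n/R^2)+v\log(1+v/n)\le\frac{v\sqrt n}R+\frac{v^{3/2}}{\sqrt n}.
\]
Since $\EE v_n\le R^2$ and $\EE v_n^{3/2}\le\EE|D_n|^3$, inequality \eqref{eq:third} gives $\mathcal E\le(3t+Ct^{3/2})n^{2/3}$. Inserting this into \eqref{eq:mid} and dividing \eqref{eq:cube} by $n$, we arrive at
\[
\kappa\le Ct^{3/2}+6t\sqrt{3t+Ct^{3/2}}+5t.
\]
The right-hand side does not depend on $n$ and vanishes as $t\to0$. Hence $t\ge c(b,\kappa)$.
\end{proof}

\begin{theorem}\label{thm:walk}
If $X_0$ is bounded and centered, with unit variance and $\EE X_0^3\ne0$, then for all $n\ge1$,
\[
c\,n^{1/6}\le\inf\,\max_{k\le n}\|D_k\|_2\le C\,n^{1/6}.
\]
The infimum is over all causal Gaussian couplings, and $c,C$ depend only on the law of $X_0$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:lower}. For the upper bound, apply Lemma~\ref{lem:buffer} with $H=\max\{H_0,n^{1/3}\}$ and note that $D_k=S_k+\sum_{j<k}\xi_j$.
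\end{proof}

\section{Data-Driven Construction of Causal Interfaces}

Lemma~\ref{lem:buffer} needs the law of its input, whereas $P_i$ is unknown. We therefore first replace each observed noise value by the training sample of the same relative rank. The resulting sequence has exactly the empirical law of $\mathcal D_i$, whose mean and variance are the MLE. The ranks are computed as in online conformal prediction \cite{VGS05}, against a \emph{calibration set} of $N$ further independent samples from $P_i$. This set counts as internal randomness of the interface. Thus Definition~\ref{def:int}(b) holds for each training set, on average over the calibration set.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $r$ be as in \eqref{eq:r}. There is a causal interface whose $i$-th component uses only $h,\bar\varsigma,\sigma_0$, the training and calibration sets of subsystem $i$, and its observed noise, with the following properties. For every policy,
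\begin{equation}\label{eq:upE}
\sup_{k\ge0}\|e(k)\|_2\le C\sqrt M\Big(r+\frac\rho h\Big),
\end{equation}
and, for every horizon $\mathcal T\ge1$,
\begin{equation}\label{eq:upP}
\PP\Big\{\max_{k\le\mathcal T}\|e(k)\|\ge C\sqrt M\Big(r+\frac\rho h\Big)\Big\}\le\frac{C\,\mathcal T}{Mh^{4/3}}.
\end{equation}
Expectations and probabilities include the randomness of all data.
\end{theorem}

\begin{proof}
For a sequence $f$, write $(\mathcal Lf)(k):=\sqrt h\sum_{j<k}(1-h)^{k-1-j}f(j)$. In Steps 1--3 we treat one subsystem and omit its index.

\emph{Step 1: Rank transformation.} We break ties between samples using independent uniform labels. For the analysis, each sample can then be written as $Q(V)$, where $Q$ is the quantile function of $P$, and the latent variables $V$ are i.i.d.\ uniform on $[0,1]$ and ordered like the labeled samples. Write $\varsigma(k)=Q(V_k)$.

Among the $N$ calibration samples and $\varsigma(0),\dots,\varsigma(k-1)$, let $I_k$ be the number that lie below $\varsigma(k)$. With a fresh uniform variable $W'_k$, set
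\[
W_k:=\frac{I_k+W_k'}{N+k+1}.
\]
The sequential ranks of an i.i.d.\ continuous sequence are independent and uniform. Hence the $W_k$ are i.i.d.\ uniform on $[0,1]$ and independent of $\mathcal D$. Let $\varsigma'(k)$ be the $\lceil NW_k\rceil$-th smallest training sample. Given $\mathcal D$, the $\varsigma'(k)$ are i.i.d.\ with mean $\hat\mu$ and variance $\hat\sigma^2$.

\emph{Step 2: Error of the rank transformation.} Let $\mathcal G_k$ contain all data and all randomness before step $k$, including the latent variables. Consider the empirical laws of the $N$ latent training variables and of the $N+k$ latent variables preceding $V_k$. Let $\epsilon_k$ be $1/N$ plus the sum of their Kolmogorov distances from the uniform law. Then $\epsilon_k$ is $\mathcal G_k$-measurable, and $\varsigma'(k)=Q(V_k')$ with $|V_k'-V_k|\le\epsilon_k$.

By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90}, the Kolmogorov distance for $m$ samples exceeds $s$ with probability at most $2e^{-2ms^2}$. Thus $\EE\epsilon_k^2\le C/N$. Extend $Q$ by $-\bar\varsigma$ to the left of $(0,1)$ and by $\bar\varsigma$ to the right. Since $Q$ is monotone and $V_k$ is independent of $\mathcal G_k$,
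\[
\EE\big[|\varsigma(k)-\varsigma'(k)|\,\big|\,\mathcal G_k\big]\le\int_0^1\big(Q(v+\epsilon_k)-Q(v-\epsilon_k)\big)\,dv\le4\bar\varsigma\epsilon_k.
\]
By boundedness, it follows that $\EE(\varsigma(k)-\varsigma'(k))^2\le CN^{-1/2}$. We split $\varsigma(k)-\varsigma'(k)$ into its conditional mean and a martingale difference. Using the triangle inequality for the former and orthogonality for the latter, we obtain
\begin{equation}\label{eq:rank}
\|\mathcal L(\varsigma-\varsigma')(k)\|_2\le C\big((hN)^{-1/2}+N^{-1/4}\big)\le Cr.
\end{equation}
The last step holds because $N^{-1/4}$ is the geometric mean of $h^{1/2}$ and $(hN)^{-1/2}$.

\emph{Step 3: Conversion to Gaussian noise.} Suppose that $\hat\sigma\ge\sigma_0/2$. Conditionally on $\mathcal D$, apply Lemma~\ref{lem:buffer} to $X_k=(\varsigma'(k)-\hat\mu)/\hat\sigma$, with $b=4\bar\varsigma/\sigma_0$ and $H=\max\{H_0,h^{-1/3}\}$. Output $\hat\varsigma(k):=\hat\mu+\hat\sigma Y_k$. Summation by parts in \eqref{eq:dec} gives
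\[
h^{-1/2}\mathcal L(X-Y)(k)=S_k-h\sum_{j<k}(1-h)^{k-1-j}S_j+\sum_{j<k}(1-h)^{k-1-j}\xi_j.
\]
The first two terms have norm at most $C\sqrt H$. For the third, we use orthogonality and apply \eqref{eq:buf} on blocks of length $\lceil1/h\rceil$, whose weights decay geometrically. This yields
\[
\EE\big[\mathcal L(\varsigma'-\hat\varsigma)(k)^2\,\big|\,\mathcal D\big]\le Ch\Big(H+\frac1{hH^2}\Big)\le Ch^{2/3}.
\]
If $\hat\sigma<\sigma_0/2$, output independent $\mathcal N(\hat\mu,\hat\sigma^2)$ variables instead. The same conditional expectation is then at most $2\hat\sigma^2$. By Chebyshev's inequality, this case has probability at most $C/N\le Cr^2$.

In both cases, Definition~\ref{def:int} is satisfied. Together with \eqref{eq:rank}, we conclude that $z:=\mathcal L(\varsigma-\hat\varsigma)$ has independent coordinates with
\begin{equation}\label{eq:z}
\EE z_i(k)^2\le Cr^2\quad\text{for all $i$ and $k$.}
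\end{equation}

\emph{Step 4: Composition.} By Assumption~\ref{ass}(a), the map $x\mapsto x+hF(x,\nu)$ has Lipschitz constant at most $(1-2\lambda h+\ell^2h^2)^{1/2}\le1-\lambda h/2$. Subtracting the recursion for $z$ from \eqref{eq:err}, we find that $\tilde e:=e-z$ satisfies, on every sample path and for every input,
\[
\|\tilde e(k+1)\|\le(1-\lambda h/2)\|\tilde e(k)\|+h(1+\ell)\|z(k)\|+\rho\sqrt M.
\]
Therefore
\begin{equation}\label{eq:path}
\|e(k)\|\le\|z(k)\|+h(1+\ell)\sum_{j<k}(1-\lambda h/2)^{k-1-j}\|z(j)\|+\frac{2\rho\sqrt M}{\lambda h}.
\end{equation}
Inequalities \eqref{eq:z} and \eqref{eq:path} prove \eqref{eq:upE}.

For \eqref{eq:upP}, write $z_i=\mathcal L(\varsigma_i-\mu_i)-\mathcal L(\hat\varsigma_i-\hat\mu_i)+\mathcal L(\mu_i-\hat\mu_i)$. Given $\mathcal D$, each of the first two terms is a weighted sum of independent centered variables whose squared weights add up to at most one. Also $\|\mu_i-\hat\mu_i\|_4\le CN^{-1/2}$. Hence
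\[
\|z_i(k)\|_4\le C\big(1+(hN)^{-1/2}\big)\le Ch^{-1/3}r.
\]
By independence, the variance of $\|z(k)\|^2$ is at most $CMh^{-4/3}r^4$. Chebyshev's inequality shows that $\|z(k)\|^2$ exceeds its mean by $Mr^2$ with probability at most $C/(Mh^{4/3})$. A union bound over $1\le k\le\mathcal T$ and \eqref{eq:path} give \eqref{eq:upP}.
\end{proof}

\begin{remark}
The guarantee can be put in the two-level form of \cite{Lav23}. Let $\delta$ be the right-hand side of \eqref{eq:upP}. By Markov's inequality, with confidence $1-\beta$ over the training data, the conditional failure probability is at most $\delta/\beta$.
\end{remark}

\section{Matching Lower Bound for Interconnected Networks}

We now show that the order in Theorem~\ref{thm:upper} is optimal for \emph{every} admissible network with skewed noise. The interface may be centralized, may know the laws $P_i$, and may be tailored to the policy. The passage from mean square to probability adapts Marton's conditioning argument \cite{Mar86}.

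\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold, and let $|\kappa_i|\ge\kappa_0>0$ for all $i$. Put $n:=\lceil1/h\rceil$. There is $c_0>0$, depending only on $\ell,\bar\varsigma,\sigma_0,\kappa_0$, such that if $\rho\le c_0h^{4/3}$, then every policy and every causal interface satisfy
\begin{equation}\label{eq:lowE}
\max_{k\le n}\|e(k)\|_2\ge c_0\,r\sqrt M.
\end{equation}
Moreover, for fixed $h$ and $N$,
\begin{equation}\label{eq:lowP}
\PP\Big\{\max_{k\le n}\|e(k)\|\ge c_0\,r\sqrt M\Big\}\longrightarrow1\quad\text{as }M\to\infty,
\end{equation}
uniformly over all such networks, grids, policies and interfaces.
\end{theorem}

\begin{proof}
Let $D_{i,k}:=\sum_{j<k}(\varsigma_i(j)-\hat\varsigma_i(j))$ and
\[
K_i:=h\Big(D_{i,n}^2+\frac1n\sum_{k=1}^nD_{i,k}^2\Big).
\]

\emph{Step 1: One subsystem.} We claim that every causal interface on the first $n$ steps satisfies
\begin{equation}\label{eq:one}
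\EE K_i\ge c_1r^2,\qquad c_1=c_1(\bar\varsigma,\sigma_0,\kappa_0)>0.
\end{equation}
Condition on $\mathcal D$, omit the index $i$, and define a Hilbert norm by $|D|_*^2:=\EE[D_n^2+\frac1n\sum_{k=1}^nD_k^2\mid\mathcal D]$. Let $D^\circ_k:=D_k-k(\mu-\hat\mu)$. Comparing the means and standard deviations of the two walks at time $n$ gives
\[
|D|_*\ge n|\mu-\hat\mu|,\qquad|D|_*\ge|D^\circ|_*\ge\sqrt n\,|\sigma-\hat\sigma|.
\]
If $\hat\sigma>0$, let $D'$ be the difference of the two walks after standardizing the steps of each. Then $|\sigma D'-D^\circ|_*\le\sqrt{2n}\,|\sigma-\hat\sigma|$, so $\sigma|D'|_*\le(1+\sqrt2)|D|_*$. Lemma~\ref{lem:lower}, with $b=2\bar\varsigma/\sigma_0$ and $\kappa=\kappa_0/\bar\varsigma^3$, gives $|D|_*^2\ge cn^{1/3}$. If $\hat\sigma=0$, the same follows from $|D|_*\ge\sigma\sqrt n$. Thus
\[
|D|_*^2\ge c\big(n^{1/3}+n^2(\mu-\hat\mu)^2\big).
\]
Since $\EE(\mu-\hat\mu)^2=\sigma^2/N$ and $n\ge1/h$, the claim follows.

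\emph{Step 2: The network.} Summing \eqref{eq:err} and using $nh\le2$ and $\rho\le c_0hr$, we obtain, for $k\le n$,
\begin{equation}\label{eq:back}
\Big(h\sum_iD_{i,k}^2\Big)^{1/2}\le\|e(k)\|+h\ell\sum_{j<k}\|e(j)\|+2c_0r\sqrt M.
\end{equation}
Choose $c_0$ so that $2c_0^2(3+2\ell)^2=c_1/4$. If \eqref{eq:lowE} failed, then \eqref{eq:back} would give $\sum_i\EE K_i\le c_1Mr^2/4$, contradicting \eqref{eq:one}. This proves \eqref{eq:lowE}. In the same way,
\begin{equation}\label{eq:good}
\sum_iK_i\le\frac{c_1Mr^2}4\quad\text{on the event}\quad\mathcal A:=\Big\{\max_{k\le n}\|e(k)\|<c_0r\sqrt M\Big\}.
\end{equation}

\emph{Step 3: Large networks.} Suppose that $\PP(\mathcal A)\ge p>0$ along a sequence of instances with $M\to\infty$. Let $\PP':=\PP(\,\cdot\mid\mathcal A)$, so that $\KL(\PP'\|\PP)\le\log(1/p)$. Restrict all noise sequences to times $0,\dots,n-1$, and put $O_{i,k}:=(\mathcal D_i,(\varsigma_i(j),\hat\varsigma_i(j))_{j<k})$. With subscripts denoting marginal laws, define
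\[
\Theta_i:=\KL\big(\PP'_{\mathcal D_i,\hat\varsigma_i}\,\big\|\,\PP_{\mathcal D_i,\hat\varsigma_i}\big)+\sum_{k<n}\KL\big(\PP'_{O_{i,k},\varsigma_i(k)}\,\big\|\,\PP'_{O_{i,k}}\otimes P_i\big).
\]

We claim that $\sum_i\Theta_i\le2\log(1/p)$. Under $\PP$, the pairs $(\mathcal D_i,\hat\varsigma_i)$ are independent over $i$, by Definition~\ref{def:int}(b). Relative entropy is superadditive with respect to a product measure, so the first terms add up to at most $\log(1/p)$. Next, let $O_k:=(O_{i,k})_i$. The chain rule and Definition~\ref{def:int}(a) give
\[
\sum_{k<n}\EE'\,\KL\Big(\PP'_{\varsigma(k)\mid O_k}\,\Big\|\,\bigotimes_iP_i\Big)\le\log(1/p).
\]
By superadditivity and convexity, this sum dominates the remaining terms of $\sum_i\Theta_i$.

By \eqref{eq:good}, at least half of the indices satisfy $\EE'K_i\le c_1r^2/2$. One of them, $i=i(M)$, has $\Theta_i\le4\log(1/p)/M$. By Pinsker's inequality, the two laws in each term of $\Theta_i$ approach each other in total variation. In particular, the $\PP'$-laws of the vectors $(\mathcal D_i,\varsigma_i,\hat\varsigma_i)\in\R^{N+2n}$ are tight.

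Pass to a subsequence along which these laws converge weakly and $P_i$ converges weakly to some $P_*$. The law $P_*$ obeys the same support, variance and skewness bounds. The nominal law $\PP_{\mathcal D_i,\hat\varsigma_i}$ depends weakly continuously on $P_i$, and products of weakly convergent laws converge weakly. Hence the limit is a causal interface on $n$ steps for one subsystem with noise law $P_*$. Since $K_i$ is a continuous nonnegative function of the vector, its expectation in the limit is at most $c_1r^2/2$. This contradicts \eqref{eq:one} and proves \eqref{eq:lowP}.
\end{proof}

\begin{remark}
Step 1 yields the term $h^{1/3}$ for arbitrary values of $(\hat\mu_i,\hat\sigma_i)$. No other estimator of the Gaussian parameters can therefore remove it from \eqref{eq:lowE}. It is the price of the Gaussian family itself. If the MDP is built from the empirical noise laws instead, then \eqref{eq:rank} and \eqref{eq:path} give \eqref{eq:upE} with $r$ replaced by $(hN)^{-1/2}+N^{-1/4}$, which vanishes as $N\to\infty$.
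\end{remark}

\section{Case Study: Room Temperature Network}

We apply the results to the ring of rooms in \cite{Lav23}, with its thermal factors written as rates multiplied by the sampling time. With indices taken modulo $M$, the drift is
\[
F_i(x,\nu)=\aleph(x_{i-1}+x_{i+1}-2x_i)+\digamma(T_e-x_i)+\theta\nu_i(T_c-x_i),
\]
where $\aleph,\digamma,\theta>0$ and $\nu_i\in\{0,0.05,0.1,0.15,0.2\}$. Its Jacobian is symmetric, with eigenvalues in $[-\ell,-\lambda]$ for
\[
\lambda=\digamma,\qquad\ell=\digamma+4\aleph+0.2\,\theta.
\]
Thus Assumption~\ref{ass}(a) holds for every number of rooms once $h\le\min\{1,\lambda/\ell^2\}$.

To model occasional bursts of heat, let $\varsigma_i(k)$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. This law has mean $0$, variance $1$ and third moment $3/2$. Its largest correlation with a Gaussian variable is attained by the monotone coupling. It equals $\frac52\phi(s)\approx0.700$, where $\phi$ is the standard normal density and $s$ is its $0.8$-quantile. Hence $w^2=1-\frac{25}4\phi(s)^2>0.5$.

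Let $\rho\le\min\{h/10,\,c_0h^{4/3}\}$. By Proposition~\ref{prop:sbf}, no SBF for the fitted MDP certifies a root-mean-square error per room below $1/(4+4\ell)$, regardless of the basis functions, the sampling time and the amount of data. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the optimal causal error per room for the same MDP is of order $h^{1/3}$ once $N\ge h^{-5/3}$. At the level of these orders, halving the error takes eight times faster sampling and thirty-two times more samples per room.

\section{Conclusion}

We determined, up to constants, the best trajectory error between a dissipative network with bounded skewed noise and its finely gridded Gaussian MLE abstraction under a common input. The error per subsystem is of order $h^{1/3}+(hN)^{-1/2}$. Stochastic bisimulation functions cannot certify a vanishing error in this setting, while a decentralized data-driven interface with memory attains the optimal order. We have not optimized the constants or the requirement on the grid. For non-Gaussian bounded noise with zero skewness, our upper bound remains valid, but we do not determine the optimal order.

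\begin{thebibliography}{BBPSZ25}

\bibitem[APLS08]{APLS08} A.~Abate, M.~Prandini, J.~Lygeros, and S.~Sastry. Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems. \emph{Automatica}, 44, 2008.

\bibitem[B$^+$23]{Bad23} T.~Badings, L.~Romao, A.~Abate, D.~Parker, H.~A. Poonawala, M.~Stoelinga, and N.~Jansen. Robust control for dynamical systems with non-Gaussian noise via formal abstractions. \emph{J. Artificial Intelligence Research}, 76, 2023.

\bibitem[BBLZ17]{BBLZ17} J.~Backhoff, M.~Beiglb\"ock, Y.~Lin, and A.~Zalashko. Causal transport in discrete time and applications. \emph{SIAM J. Optimization}, 27, 2017.

\bibitem[BBPSZ25]{BBPSZ25} D.~Bartl, M.~Beiglb\"ock, G.~Pammer, S.~Schrott, and X.~Zhang. The Wasserstein space of stochastic processes in continuous time. Preprint, 2025.

\bibitem[BG02]{BG02} R.~A. Berry and R.~G. Gallager. Communication over fading channels with delay constraints. \emph{IEEE Trans. Information Theory}, 48, 2002.

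\bibitem[DG25]{DG25} G.~Delimpaltadakis and G.~Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

\bibitem[HSA17]{HSA17} S.~Haesaert, S.~Soudjani, and A.~Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. \emph{SIAM J. Control and Optimization}, 55, 2017.

\bibitem[JP09]{JP09} A.~A. Julius and G.~J. Pappas. Approximations of stochastic hybrid systems. \emph{IEEE Trans. Automatic Control}, 54, 2009.

\bibitem[Kie69]{Kie69} J.~Kiefer. On the deviations in the Skorokhod--Strassen approximation scheme. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 13, 1969.

\bibitem[KMT75]{KMT75} J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF, I and II. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 32, 1975, and 34, 1976.

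\bibitem[Lav23]{Lav23} A.~Lavaei. MDP abstractions from data: Large-scale stochastic networks. arXiv:2309.07941, 2023.

\bibitem[LSZ18]{LSZ18} A.~Lavaei, S.~Soudjani, and M.~Zamani. From dissipativity theory to compositional construction of finite Markov decision processes. In \emph{Hybrid Systems: Computation and Control}, 2018. arXiv:1712.07793.

\bibitem[Mar86]{Mar86} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Information Theory}, 32, 1986.

\bibitem[Mas90]{Mas90} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.

\bibitem[NMSA26]{Naz26} M.~Nazeri, F.~B. Mathiesen, S.~Soudjani, and A.~Abate. Data-driven factored abstractions of stochastic systems. arXiv:2611.24663, 2026.

\bibitem[Obl04]{Obl04} J.~Ob{\l}\'oj. The Skorokhod embedding problem and its offspring. \emph{Probability Surveys}, 1, 2004.

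\bibitem[S$^+$26]{Sam26} B.~Samari, A.~Abate, A.~Girard, M.~Zamani, A.~Nejati, and A.~Lavaei. Data-driven formal methods for complex dynamical systems: A survey. arXiv:2607.27908, 2026.

\bibitem[Str67]{Str67} V.~Strassen. Almost sure behavior of sums of independent random variables and martingales. In \emph{Proc. Fifth Berkeley Symposium on Mathematical Statistics and Probability}, 1967.

\bibitem[VGS05]{VGS05} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[ZS26]{ZS26} Z.~Zhang and S.~Soudjani. Non-parametric formal synthesis of unknown stochastic systems: Asymptotic convergence guarantees. arXiv:2609.06206, 2026.

\end{thebibliography}

\end{document}
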